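# Closed-form leave-one-out residuals for jackknife predictive systems: a classification of cross-product regression algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally weighted jackknife predictive system is fast when the leave-one-out residuals of its regression algorithm can be read off a single fit. We ask which algorithms allow this. We consider algorithms that fit a linear function of $p$ features from the cross-products $X^\top X$, $X^\top y$ and $y^\top y$, return zero for zero labels, are measurable, and are smooth on some open set. Suppose that at one sample size $l>p$, for all designs that keep full rank after deletion, each residual equals the leave-one-out residual times a factor independent of the labels. We prove that this holds if and only if the algorithm is a finite, possibly signed, average of generalized ridge estimators $(X^\top X+A_j)^{-1}X^\top y$, with weights $c_j\det(X^\top X+A_j)$ whose sum is positive. Among the solutions invariant under rotation and common rescaling of the features, there is exactly one for each integer number of degrees of freedom from $0$ to $p$. Solutions with symmetric hat matrices are automatically stable. For these we prove asymptotic validity of the predictive system without a location–scale model or consistency. This last result assumes bounded labels with bounded conditional density, a clipped $k$-nearest neighbor variance estimate with $k\to\infty$, and $o(k)$ degrees of freedom.

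**Keywords** Predictive system · Jackknife prediction · Leave-one-out residuals · Ridge regression · Algorithmic stability

## Introduction

A predictive system outputs a distribution for a test label. Cross-conformal predictive systems [16] build this distribution from held-out residuals, at the cost of repeated training. The locally weighted jackknife predictive system (LW-JPS) of Wang et al. [17] needs leave-one-out predictions only at the deleted objects. Its speed rests on the formula

$$y_i-\hat\mu_{(i)}(x_i)=\frac{y_i-\hat\mu(x_i)}{1-h_i},\tag{1}$$

where $h_i$ is the $i$th diagonal entry of the hat matrix. Its asymptotic validity is proved separately, from a location–scale model and conditions that include uniform consistency and uniform stability.

The framework of [17] is meant for general regression algorithms, but it is implemented with ridge regression on random features. This raises two questions. What else could be fitted to those features without losing the closed form? And does the closed form itself contribute to validity?

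Formula (1) is classical for least squares [1], ridge regression [8] and smoothing splines [4]. For an arbitrary linear smoother it can be obtained by defining the deleted fit through renormalized weights [18], but that fit need not be what the algorithm returns when it is run again. For other algorithms there are approximations [12] and individual negative results, such as those for early-stopped gradient descent [11]. We know of no earlier converse describing all solutions in a class containing these methods. Stability is known to imply validity of jackknife prediction [3, 10, 15], but it has to be assumed or checked for each algorithm.

Several of our ingredients have precedents. Determinant weights remove inversion bias in distributed optimization [6], and volume-sampled ridge fits are studied in [13]. The elementary symmetric factors in Theorem 2 appear as expectations under volume sampling in [14]. The description of rank-one affine functions by minors belongs to the theory of null Lagrangians [2], and it covers the symmetric part of Lemma 4. Lemma 3 is an integrability computation in the spirit of Einstein–Weyl geometry [7].

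The contributions are as follows:

- Among cross-product algorithms satisfying Conditions 1 and 2 below, we find all those with closed-form leave-one-out residuals. Linearity in the labels is a conclusion, not an assumption.
- Within this class we identify the rotation-invariant and scale-invariant solutions. We also show that a closed form for the whole leave-one-out fit leaves only generalized ridge regression and its limits.
- We derive a sharp stability bound for every symmetric solution and use it to prove asymptotic validity of a clipped LW-JPS under the assumptions of Theorem 4.

"Jackknife predictive systems and closed-form formulas" introduces the objects. "Classification of algorithms with closed-form residuals" proves the main theorem. "Asymptotic analysis of the resulting predictive systems" treats stability and validity, and is followed by "Examples" and "Conclusion".

## Jackknife predictive systems and closed-form formulas

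We identify objects with their feature vectors in $\mathbb R^p$. A training set has design matrix $X$, with rows $x_1^\top,\dots,x_l^\top$, and label vector $y$. Put

$$G=X^\top X,\qquad b=X^\top y.$$

A regression algorithm returns $\hat\beta\in\mathbb R^p$ and predicts $\hat\mu(x)=x^\top\hat\beta$. The subscript $(i)$ means that observation $i$ is removed and the algorithm is run again. We write $G\succ0$ for a symmetric positive definite matrix and $e_i$ for a coordinate vector.

### Locally weighted jackknife predictive system

We use the version analysed in [17], in which the full variance estimate is evaluated at the test object.

**Algorithm 1** LW-JPS

**Input:** training set, test object $x_0$, regression algorithms $\mu$ and $v$.

1. Compute $\hat\mu$ and the residuals $r_i=y_i-\hat\mu_{(i)}(x_i)$.
2. Fit $v$ to the pairs $(x_i,r_i^2)$ to obtain $\hat v$. Omit pair $i$ to obtain $\hat v_{(i)}$.
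3. Compute the scores $a_i=r_i/\sqrt{\hat v_{(i)}(x_i)}$.
4. **Return** the empirical distribution function $\hat Q$ of the numbers $\hat\mu(x_0)+a_i\sqrt{\hat v(x_0)}$.

### Closed-form formulas

**Definition 1** *An algorithm has closed-form residuals at size $l$ if, for all $x_1,\dots,x_l\in\mathbb R^p$ and every $i$ with $G_{(i)}\succ0$, there is a number $\rho_i$ depending only on the objects such that*

$$y_i-x_i^\top\hat\beta=\rho_i\,(y_i-x_i^\top\hat\beta_{(i)})\qquad\text{for all }y\in\mathbb R^l.\tag{2}$$

The leave-one-out cross-conformal predictive system also needs $\hat\mu_{(i)}(x_0)$. The corresponding requirement is the following.

**Definition 2** *An algorithm has closed-form fits at size $l$ if, in the same situation, there is a vector $\gamma_i$ depending only on the objects such that*

$$\hat\beta-\hat\beta_{(i)}=(y_i-x_i^\top\hat\beta_{(i)})\,\gamma_i\qquad\text{for all }y\in\mathbb R^l.\tag{3}$$

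Formula (3) implies (2), with $\rho_i=1-x_i^\top\gamma_i$.

### Determinant-weighted ridge regression

**Definition 3** *Given finitely many real numbers $c_j$ and real $p\times p$ matrices $A_j$, put*

$$\tau(G)=\sum_jc_j\det(G+A_j),\qquad N(G)=\sum_jc_j\operatorname{adj}(G+A_j),\qquad \Phi=N/\tau.\tag{4}$$

*Suppose that $\tau(G)>0$ for all $G\succ0$. The algorithm $\hat\beta=\Phi(G)b$, defined whenever $\tau(G)>0$, is a determinant-weighted ridge regression (DWR). It is symmetric if $\Phi(G)$ is always symmetric.*

When the matrices $G+A_j$ are invertible, a DWR averages the fits $(G+A_j)^{-1}b$ with weights $c_j\det(G+A_j)/\tau(G)$. The $c_j$ may be negative, and the $A_j$ need not be symmetric. The hat matrix is $H=X\Phi(G)X^\top$, and its trace is the number of degrees of freedom.

**Lemma 1** *A DWR satisfies (1) whenever $\tau(G)$ and $\tau(G_{(i)})$ are positive.*

**Proof** The determinant lemma and the Sherman–Morrison formula give

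$$\tau(G+txx^\top)=\tau(G)+t\,x^\top N(G)x,\qquad x^\top N(G+txx^\top)=x^\top N(G)\tag{5}$$

for each term of (4). Both are polynomial identities and are linear in $(\tau,N)$, so they hold for the sum. Hence

$$1-h_i=\tau(G_{(i)})/\tau(G),\qquad x_i^\top\Phi(G)=(1-h_i)\,x_i^\top\Phi(G_{(i)}).$$

Since $b=b_{(i)}+y_ix_i$, we obtain $x_i^\top\hat\beta=h_iy_i+(1-h_i)x_i^\top\hat\beta_{(i)}$, which is (1). ∎

## Classification of algorithms with closed-form residuals

### Assumptions and conditions

Fix $l\ge p+1$. The algorithm is defined on training sets of sizes $l$ and $l-1$ with $G\succ0$. It may treat the two sizes differently.

**Condition 1.** *On training sets of size $l$, we have $\hat\beta=B(G,b,\|y\|^2)$ for a function $B$ with $B(G,0,0)=0$.*

**Condition 2.** *The function $B$ is Borel measurable and is $C^\infty$ on some nonempty open set.*

These conditions cover the lasso, best subset selection, principal component regression, partial least squares, gradient descent started at zero, and ridge regression tuned by generalized cross-validation. Ties must be resolved from the cross-products.

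We use one result from representation theory, a standard consequence of $(GL_p,GL_n)$ duality [9, Section 2.1].

**Fact.** *Let $d_1\ge\dots\ge d_n\ge1$. Consider the polynomials in $w_1,\dots,w_n\in\mathbb R^p$ that are homogeneous of degree $d_j$ in $w_j$ and are unchanged when a multiple of $w_i$ is added to $w_j$, for $i<j$. They form an irreducible $GL_p$-module if $n\le p$, and they are all zero if $n>p$.*

### The classification

Lemma 2 reduces (2) to a functional equation. Lemma 3 shows that the solutions of this equation have a scalar potential $\tau$. Multiplication by $\tau$ makes the equation linear, and Lemma 4 solves it.

**Lemma 2** *Suppose that Conditions 1 and 2 hold and that the algorithm has closed-form residuals at size $l$. Then $\hat\beta=\Phi(G)b$ at both sizes, for one matrix function $\Phi$ that is smooth on $\{G\succ0\}$. Whenever $G\succ0$ and $G+txx^\top\succ0$,*

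$$x^\top\Phi(G+txx^\top)=\frac{x^\top\Phi(G)}{1+t\,x^\top\Phi(G)x},\tag{6}$$

*and the denominator is nonzero.*

**Proof** Fix $G\succ0$ and $x$ with $G-xx^\top\succ0$. Such vectors $x$ fill a neighborhood of zero. Since $l-1\ge p$, there is a design with Gram matrix $G$ and $x_l=x$. The fit $\hat\beta_{(l)}$ does not involve $y_l$. Thus, by (2), adding $\delta$ to $y_l$ adds $(1-\rho_l)\delta$ to $x^\top\hat\beta$.

*Step 1: $B$ does not depend on $\|y\|^2$.* Let $u$ be the projection of $e_l$ onto the orthogonal complement of the columns of $X$. Then $u_l=1-x^\top G^{-1}x>0$. The label vectors

$$y(t)=XG^{-1}b+tu,\qquad t\ge0,$$

have $X^\top y(t)=b$ and realize every feasible value of $\|y\|^2$.

For $t\ne t'$ their last entries differ, so some $\delta$ gives $\|y(t)+\delta e_l\|=\|y(t')+\delta e_l\|$. The two shifted vectors have the same cross-products and hence the same fit. Undoing the shift shows that $x^\top\hat\beta$ is the same for $y(t)$ and $y(t')$. The admissible $x$ span $\mathbb R^p$, so for our fixed $G$ we may write $\hat\beta=F(b)$.

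*Step 2: $F$ is linear.* We have $x^\top(F(b+\delta x)-F(b))=(1-\rho_l)\delta$. Therefore, for every $w$, the quantity $w^\top(F(b+w)-F(b))$ is independent of $b$.

For a fixed vector $c$, put $E(b)=F(b+c)-F(b)-F(c)$. Then $E(0)=0$ and $(a-b)^\top(E(a)-E(b))=0$ for all $a,b$. Hence $a^\top E(b)=-b^\top E(a)$. The expression

$$a^\top\big(F(b+c)-F(b)-F(c)\big)$$

is thus antisymmetric in $(a,b)$ and symmetric in $(b,c)$. A cyclic shift of the three arguments changes its sign, and three shifts restore the arguments, so it vanishes. Thus $F$ is additive and measurable, and hence linear. Write $F(b)=\Phi(G)b$. Then $\rho_l=1-x^\top\Phi(G)x$.

*Step 3: the functional equation.* Take a training set of size $l-1$ with cross-products $G\succ0$ and $b$, and with fit $\tilde\beta$. Append the observation $(x,0)$. Formula (2) gives

$$x^\top\Phi(G+xx^\top)b=\rho\,x^\top\tilde\beta,\qquad \rho=1-x^\top\Phi(G+xx^\top)x.$$

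Choosing labels with $b=x$ gives $1-\rho=\rho\,x^\top\tilde\beta$, so $\rho\ne0$. Letting $x$ run through a basis shows that $\tilde\beta=\tilde\Phi(G)b$ for some matrix $\tilde\Phi(G)$. Consequently $\rho\,(1+x^\top\tilde\Phi(G)x)=1$.

Replacing $x$ by $\sqrt t\,x$ proves (6) for $t>0$, with $\tilde\Phi$ on the right. The same identity based at $G-\epsilon xx^\top$ shows that its left side is continuous at $t=0$. Letting $t\downarrow0$ gives $\tilde\Phi=\Phi$. Solving (6) for $x^\top\Phi(G)$ gives the case $t<0$.

*Step 4: smoothness.* Let $\mathcal S$ be the set of matrices near which $\Phi$ is smooth. It is open, and it is nonempty by Condition 2. Suppose that $G\succ0$ and $G+txx^\top\in\mathcal S$. Then $G+tw_jw_j^\top\in\mathcal S$ for some basis $w_1,\dots,w_p$ of vectors close to $x$. By (6), each $w_j^\top\Phi$ is smooth near $G$, so $G\in\mathcal S$.

Any two positive definite matrices are joined through their sum by finitely many rank-one steps. Hence $\mathcal S$ is the whole cone. ∎

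Write $\partial_S$ for the derivative with respect to $G$ in the symmetric direction $S$. Differentiating (6) at $t=0$ gives

$$\partial_{ww^\top}(w^\top\Phi)=-(w^\top\Phi w)\,w^\top\Phi\qquad\text{for all }w.\tag{7}$$

**Lemma 3** *If $\Phi$ is smooth and satisfies (7) on $\{G\succ0\}$, there is a smooth $\tau>0$ such that $\partial_S\log\tau=\operatorname{tr}(\Phi S)$ for all symmetric $S$.*

**Proof** The cone is convex, so it suffices to show that the one-form $\omega(S)=\operatorname{tr}(\Phi S)$ is closed.

Fix $x,z$. Let the subscripts $0,1,2$ denote derivatives in the directions $xx^\top$, $xz^\top+zx^\top$ and $zz^\top$. Within this proof, put

$$a=x^\top\Phi x,\quad b=x^\top\Phi z,\quad c=z^\top\Phi x,\quad d=z^\top\Phi z,\quad g=b+c.$$

Insert $w=x+\xi z$ in (7), multiply on the right by $x$ or $z$, and compare powers of $\xi$. Among the resulting equations are

$$\begin{aligned}a_0&=-a^2,& a_1+c_0&=-a(g+c),& a_2+c_1&=-gc-ad,\\ b_0&=-ab,& b_1+d_0&=-gb-ad.\end{aligned}\tag{8}$$

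The functions $P=g_0-a_1$ and $R=d_0-a_2$ are two components of $d\omega$. By (8),

$$P=-2(a_1+ag)=2(g_0+ag)=2(c_0+ac).$$

We compute three derivatives. First, $a_{01}=-2aa_1$ gives

$$P_0=4a(a_1+ag)-2a(g_0+ag)=-3aP.$$

Second, differentiating the last equation in (8) gives

$$d_{00}=-bP+a(b_1+gb+ad)-ad_0=-bP-2ad_0.$$

Since $a_{02}=-2aa_2$, it follows that $R_0=-bP-2aR$.

Third, the third equation in (8) gives

$$c_{01}=2aa_2-g_0c-gc_0+a^2d-ad_0,\qquad ac_1=-aa_2-agc-a^2d.$$

Therefore

$$P_1=2(c_{01}+a_1c+ac_1)=-2aR-(b+3c)P.$$

The two mixed derivatives of $P$ are now

$$\begin{aligned}(P_0)_1&=6a^2R+3a(b+3c)P-3a_1P,\\ (P_1)_0&=6a^2R+3a(b+3c)P+3abP-3c_0P.\end{aligned}$$

Their difference is $3P(c_0-ab-a_1)=3P^2$. Hence $P=0$, that is,

$$d\omega(xx^\top,\;xz^\top+zx^\top)=0\qquad\text{for all }x,z.$$

Replace $x$ by $x+\xi z$ and take the coefficient of $\xi$. This gives $d\omega(xx^\top,zz^\top)=0$. Rank-one matrices span the symmetric matrices, so $d\omega=0$. ∎

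For a polynomial $\theta$ on all real $p\times p$ matrices, define $N_\theta$ by

$$x^\top N_\theta(M)z=\frac{d}{dt}\theta(M+tzx^\top)\Big|_{t=0}.$$

If $\theta(M)=\det(M+A)$, then $N_\theta(M)=\operatorname{adj}(M+A)$. We count the constant $1$ as a minor of order zero.

**Lemma 4** *In the situation of Lemma 3, there is a linear combination $\theta$ of minors such that $\tau=\theta$ and $\tau\Phi=N_\theta$ on $\{G\succ0\}$.*

**Proof** Put $N=\tau\Phi$, and write $D_{w,x}$ for the derivative in the direction $(wx^\top+xw^\top)/2$. By (7) and Lemma 3,

$$D_{w,w}(w^\top N)=0,\qquad 2D_{w,x}\tau=w^\top Nx+x^\top Nw.$$

Thus $D_{w,w}^2\tau=0$. Differentiating this identity in $w$ gives $D_{w,w}D_{w,x}\tau=0$. Hence

$$D_{w,w}(w^\top N)=0,\qquad D_{w,w}(Nw)=0.\tag{9}$$

Differentiating the first identity of (9) in $w$ gives $D_{w,w}(x^\top N)+2D_{w,x}(w^\top N)=0$. Apply $D_{w,w}$, and then differentiate in $w$ once more. We obtain

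$$D_{w,w}^2N=0,\qquad D_{w,w}D_{w,x}N=0.\tag{10}$$

The symmetric matrices have a basis of rank-one matrices. By (10), all pure second derivatives of $N$ in these coordinates vanish, so $N$ is a polynomial. Its homogeneous part of degree $m$ is determined by

$$T(w_1,\dots,w_m;x,z)=x^\top\big(D_{w_1,w_1}\cdots D_{w_m,w_m}N\big)(0)\,z.$$

By (9) and (10), $T$ is unchanged when a multiple of $w_i$ is added to another $w_j$, to $x$, or to $z$.

Split $T=T^++T^-$ into parts symmetric and antisymmetric in $(x,z)$. The polynomial $T^+(w;x,x)$ belongs to the module in the Fact with $m+1$ degrees $(2,\dots,2)$. The polynomial $T^-$ is also unchanged by adding a multiple of $x$ to $z$. It therefore belongs to the module with $m+2$ degrees $(2,\dots,2,1,1)$.

Now take the minor $\theta(M)=\det M_{I,J}$ of order $m+1$. Evaluating it at $\sum_jt_jw_jw_j^\top+tzx^\top$ shows that the function $T$ associated with $N_\theta$ is

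$$[w_1,\dots,w_m,z]_I\;[w_1,\dots,w_m,x]_J,$$

where $[\,\cdot\,]_I$ is the determinant of the rows in $I$. The span of these products is invariant under $GL_p$ and under interchange of $x$ and $z$. Its symmetric and antisymmetric parts therefore give submodules of the two modules above.

The symmetric part is nonzero if $m+1\le p$, as the choice $I=J$ shows. The antisymmetric part is nonzero if $m+2\le p$. To see this, take

$$I=\{1,\dots,m,m+1\},\quad J=\{1,\dots,m,m+2\},\quad w_j=e_j,\quad z=e_{m+1},\quad x=e_{m+2}.$$

By the Fact, both $T^+$ and $T^-$ lie in the span.

Summing over $m$ gives $N=N_\theta$ for a combination $\theta$ of minors. The functions $\tau$ and $\theta$ have the same derivatives on the cone. They differ by a constant, which we add to $\theta$. ∎

**Theorem 1** *Let $l\ge p+1$ and let Conditions 1 and 2 hold. The algorithm has closed-form residuals at size $l$ if and only if it coincides, at sizes $l$ and $l-1$, with one DWR. The matrices in (4) can be chosen with $A_j+A_j^\top\succ0$, so that every $G+A_j$ is invertible.*

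**Proof** Sufficiency is Lemma 1. For necessity, Lemmas 2–4 give $\Phi=N_\theta/\theta$, where $\theta$ is a combination of minors that is positive on the cone.

It remains to show that every minor lies in the span of the polynomials $M\mapsto\det(M+A)$ with $A+A^\top\succ0$. Let $L$ be a linear functional vanishing on this span. The polynomial $A\mapsto L(\det(\cdot+A))$ vanishes on an open set, and hence everywhere. Every minor of $M$ is, up to sign, a derivative of $\det(M+A)$ in $A$ at $A=0$. So $L$ vanishes on every minor, as required. ∎

### Invariant solutions and closed-form fits

Call an algorithm *rotation-invariant* if its predictions are unchanged when one orthogonal map is applied to all training and test objects. Call it *scale-invariant* if they are unchanged when all objects are multiplied by one positive number.

Let $s=(s_1,\dots,s_p)$ be the eigenvalues of $G$, and let $s_{-j}$ omit $s_j$. Write $\sigma_m$ for the $m$th elementary symmetric polynomial, with $\sigma_0=1$ and $\sigma_{-1}=0$.

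**Theorem 2** *Consider the algorithms with closed-form residuals in Theorem 1.*

*(a) The rotation-invariant ones are exactly those for which $\Phi(G)$ has the eigenvectors of $G$ and the eigenvalues $\partial\log\tau/\partial s_j$, where $\tau=\sum_{m=0}^p\kappa_m\sigma_m(s)$ with all $\kappa_m\ge0$, not all zero.*

*(b) Exactly $p+1$ of these are scale-invariant. They are given by $\tau=\sigma_m$ for $m=0,\dots,p$. Their hat matrices have trace $m$ at every full-rank design, and their shrinkage factors are*

$$\pi_j=\frac{s_j\,\sigma_{m-1}(s_{-j})}{\sigma_m(s)}.\tag{11}$$

*For $1\le m\le p-1$, the hat matrix lies, in the semidefinite order, between the ridge hat matrices with $m-1$ and $m+1$ degrees of freedom.*

*(c) If $\Phi(G)=f(G)$ for a fixed scalar function $f$, then $f=0$ or $f(s)=1/(s+\lambda)$ with $\lambda\ge0$.*

**Proof** (a) Invariance means $\Phi(OGO^\top)=O\Phi(G)O^\top$. Taking $O$ to be a change of signs shows that $\Phi(G)$ is diagonal when $G$ is. Its entries are then $\partial\log\tau/\partial s_j$.

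The ratio $\tau(OGO^\top)/\tau(G)$ has zero derivative and equals one at $G=I$. So $\tau$ is a symmetric function of $s$. It is affine in each $s_j$ by (5), and hence equals $\sum\kappa_m\sigma_m$. Taking $m$ eigenvalues equal to $t\to\infty$ and the rest zero shows that $\kappa_m\ge0$.

Conversely, $\sigma_m$ is the sum of the principal minors of order $m$ and is invariant under conjugation. By the proof of Theorem 1, each such $\tau$ defines a rotation-invariant DWR.

(b) Scale invariance means $t\Phi(tG)=\Phi(G)$. Equivalently, $\tau(tG)/\tau(G)$ is independent of $G$, which holds exactly when one $\kappa_m$ is nonzero. Differentiation gives (11), and Euler's identity gives $\sum_j\pi_j=m$.

For the last assertion, write $\pi_j=s_j/(s_j+\lambda_j)$ with $\lambda_j=\sigma_m(s_{-j})/\sigma_{m-1}(s_{-j})$. Consider a sum of independent Bernoulli variables with means $s_i/(s_i+\lambda_j)$, $i\ne j$. Its probability at $n$ is proportional to $\sigma_n(s_{-j})\lambda_j^{-n}$. This sequence is log-concave and has equal values at $m-1$ and $m$, so both are modes.

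The mean of such a sum is within one of every mode [5], so here it lies in $[m-1,m]$. Adding $\pi_j$ shows that ridge regression with parameter $\lambda_j$ has between $m-1$ and $m+1$ degrees of freedom. Ridge shrinkage factors increase with the degrees of freedom, which proves the comparison.

(c) For diagonal $G$ and $x=e_1$, formula (6) reads $f(s+t)=f(s)/(1+tf(s))$. Thus either $f=0$, or $1/f(s)-s$ is a constant $\lambda$. Finiteness of $f$ on $(0,\infty)$ forces $\lambda\ge0$. ∎

**Theorem 3** *Let $l\ge p+1$ and let Conditions 1 and 2 hold. The algorithm has closed-form fits at size $l$ if and only if, at both sizes, $\hat\beta=\Phi(G)b$ with*

$$\Phi(G)=C\big(I+(G-I)C\big)^{-1}\tag{12}$$

*for a fixed matrix $C$ such that the inverse exists for all $G\succ0$. If $C$ is invertible, this is $(G+A)^{-1}$ with $A=C^{-1}-I$. Otherwise it is a pointwise limit of such expressions.*

**Proof** Since (3) implies (2), Lemma 2 applies. Comparing the coefficients of $y_i$ and $b_{(i)}$ shows that (3) is equivalent to

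$$\Phi(G+xx^\top)\big(I+xx^\top\Phi(G)\big)=\Phi(G).$$

Formula (12) satisfies this identity. Conversely, the second factor on the left is invertible by Lemma 2. Induction on rank-one summands then gives

$$\Phi(G+S)=\Phi(G)(I+S\Phi(G))^{-1}\qquad\text{for }S\succeq0.$$

With $C=\Phi(I)$, evaluating $\Phi(I+G)$ in two ways yields $C(I+GC)^{-1}=\Phi(G)(I+\Phi(G))^{-1}$. Subtracting both sides from $I$ gives

$$(I+(G-I)C)(I+GC)^{-1}=(I+\Phi(G))^{-1}.$$

The last two identities imply (12). ∎

Thus the step taken in [17], from leave-one-out fits to leave-one-out residuals, enlarges the class of closed-form algorithms when $p\ge2$. Single ridge fits are replaced by all their determinant-weighted averages.

## Asymptotic analysis of the resulting predictive systems

We first show that the closed form forces shrinkage and stability for symmetric solutions. In this section $p$ may exceed $l$.

**Lemma 5** *For a symmetric DWR and a design with $\tau(G_{(j)})>0$, put $H'=X\Phi(G_{(j)})X^\top$. Then $\tau(G)>0$, and*

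$$0\preceq H\preceq I,\qquad \|H'-H\|_{\mathrm{op}}\le\frac{h_j}{1-h_j}.\tag{13}$$

*Least squares attains equality in the second bound.*

**Proof** Let $G\succ0$ and $x\ne0$. By (5) and positivity of $\tau$, we have $1+t\,x^\top\Phi(G)x>0$ for all $t>-1/(x^\top G^{-1}x)$. Therefore

$$0\preceq\Phi(G)\preceq G^{-1}.$$

In particular, $\tau$ is nondecreasing in the semidefinite order.

Suppose that $G_{(j)}\succ0$, and put $x=x_j$. Along the line $G+txx^\top$, the function $\tau$ equals $\tau(G)(1+th_j)$. The matrix $N$ is also affine in $t$, and we write it as $\tau(G)(\Phi(G)+t\Psi)$. For $t\ge0$, the preceding bound gives

$$0\preceq\Phi(G)+t\Psi\preceq(1+th_j)G^{-1}.$$

Letting $t\to\infty$ gives $0\preceq\Psi\preceq h_jG^{-1}$. At $t=-1$, the affine expressions give

$$(1-h_j)\big(\Phi(G_{(j)})-\Phi(G)\big)=h_j\Phi(G)-\Psi.$$

The right side lies between $-h_jG^{-1}$ and $h_jG^{-1}$. Since $XG^{-1}X^\top\preceq I$, formula (13) follows.

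For singular matrices, add $\epsilon I$ to both $G$ and $G_{(j)}$ and let $\epsilon\downarrow0$. For least squares, $H'-H=He_je_j^\top H/(1-h_j)$, which has the stated norm. ∎

Let the labels be bounded by $D$, and fix $0<v_0\le4D^2$. We use the clipped $k$-nearest neighbor estimate

$$\hat v(x)=\max\Big\{v_0,\ \frac1k\sum_{i\in\mathcal N_k(x)}\min(r_i^2,4D^2)\Big\}.$$

Distance ties are broken by independent uniform variables attached to the observations. These variables are included in the training set $Z^l$.

**Theorem 4** *Run LW-JPS with a symmetric DWR and the estimate above, on i.i.d. data. The distribution, $p$, the DWR and $k\le l-1$ may depend on $l$. Assume that:*

1. *$|Y|\le D$, and $Y$ has a conditional density bounded by $M$ given the object, with $D$ and $M$ fixed;*
2. *$\tau(G)>0$ almost surely for samples of size $l-1$;*
3. *$k\to\infty$, and $\operatorname{tr}H=o_p(k)$ when this DWR is applied to samples of sizes $l+1$ and $l+2$.*

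*Then, for every $\alpha\in(0,1)$,*

$$P\{\hat Q(Y_0)\le\alpha\mid Z^l\}\to_p\alpha.$$

The trace assumption holds if $p=o(k)$. It also holds for $\tau=\sigma_m$ with $m=o(k)$, whatever the value of $p$.

**Proof** *Step 1: deleting one observation.* Take a sample of size $n\in\{l+1,l+2\}$ and delete a fixed index $j$. Primes denote quantities after deletion. By exchangeability,

$$E[h_j\mid\operatorname{tr}H]=\operatorname{tr}H/n.$$

Markov's inequality and $\operatorname{tr}H\le n$ show that $\eta=h_j/(1-h_j)$ satisfies $\eta\to_p0$ and $n\eta^2=o_p(k)$.

Put $\varepsilon=y-Hy$ and $\varepsilon'=y-H'(y-y_je_j)$. Lemma 5 gives

$$\|\varepsilon\|\le D\sqrt n,\qquad \|\varepsilon'-\varepsilon\|\le\eta D\sqrt n+D.$$

For $i\ne j$, Lemma 1 gives $r_i=\varepsilon_i/(1-h_i)$ and $r_i'=\varepsilon_i'/(1-H'_{ii})$. If $\eta\le1/4$ and $h_i\le1/2$, then

$$|r_i'-r_i|\le4|\varepsilon_i'-\varepsilon_i|+8\eta|\varepsilon_i|.$$

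At most $2\operatorname{tr}H$ indices have $h_i>1/2$. Consequently,

$$\sum_{i\ne j}\min\{(r_i'-r_i)^2,4D^2\}=o_p(k).\tag{14}$$

Deletion replaces at most one member of each neighbor set. By (14) and the triangle inequality in $\mathbb R^k$, all local weights $\sqrt{\hat v_{(i)}(x_i)}$ change by $o_p(1)$, uniformly in $i\ne j$. Likewise, the weight of observation $j$ differs by $o_p(1)$ from its weight as a test observation for the reduced sample.

For a fixed $i\ne j$, exchangeability and (14) give $r_i'-r_i\to_p0$. Every fixed residual is $O_p(1)$, since $E\varepsilon_i^2\le D^2$ and $h_i\to_p0$. The weights are at least $\sqrt{v_0}$, so the score of $i$ changes by $o_p(1)$. Since $r_j$ is exactly the test residual for the reduced sample, the score of $j$ differs from its test score by $o_p(1)$.

*Step 2: two test observations.* Let $\Gamma_1,\Gamma_2$ be the scores $(Y-\hat\mu(x))/\sqrt{\hat v(x)}$ of two independent test observations. Let $q$ be the $(\lfloor\alpha l\rfloor+1)$th smallest training score. The probability in the theorem is $W=P\{\Gamma_1<q\mid Z^l\}$, and

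$$EW^2=P\{\Gamma_1<q,\ \Gamma_2<q\}.$$

Pool all $l+2$ observations and compute their scores as in Algorithm 1. These scores are exchangeable. With random tie-breaking, the normalized ranks $U_1,U_2$ of the two test observations converge in distribution to independent uniform variables.

Apply Step 1 twice, and fix $\epsilon,\delta>0$. With probability tending to one, both test scores and all but $\delta l/2$ training scores lie within $\epsilon$ of their pooled versions. For large $l$, this event gives, for $t=1,2$,

$$\Gamma_t>q+2\epsilon\ \Rightarrow\ U_t>\alpha-\delta,\qquad \Gamma_t<q-2\epsilon\ \Rightarrow\ U_t<\alpha+\delta.$$

The density bound and $\sqrt{\hat v}\le2D$ imply $P\{|\Gamma_t-q|\le2\epsilon\}\le8DM\epsilon$. Since $\epsilon$ and $\delta$ are arbitrary, the events $\{\Gamma_t<q\}$ and $\{U_t\le\alpha\}$ differ with probability tending to zero. Thus $EW\to\alpha$ and $EW^2\to\alpha^2$, which proves the theorem. ∎

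## Examples

The determinant weights can be checked by hand. Take the objects $(1,0),(0,1),(1,1)$ with labels $1,2,0$, and delete the third observation. Average least squares with ridge regression at $\lambda=1$. The determinant weights are $3:8$ before deletion and $1:4$ after it.

| Weights | $\hat\mu(x_3)$ | $h_3$ | Right side of (1) | Residual after refitting |
|---|---|---|---|---|
| Equal | $7/8$ | $7/12$ | $-21/10$ | $-9/4$ |
| Determinant | $9/11$ | $6/11$ | $-9/5$ | $-9/5$ |

In Theorem 2(b), the case $m=1$ is $\hat\beta=X^\top y/\operatorname{tr}(X^\top X)$, and the case $m=p$ is least squares. The intermediate cases need one eigendecomposition. They let a user prescribe the degrees of freedom, in the full fit and in every leave-one-out fit, while keeping (1) exact.

Some restriction such as Condition 1 is needed for a classification with finitely many parameters. Assign to each subsample a nonnegative weight depending only on its objects, and a fit that interpolates it whenever the weight is positive. Average these fits, assuming that the total weight is positive with and without observation $i$. At $x_i$, the subsamples containing $i$ predict $y_i$, and the others make up the leave-one-out fit. This familiar out-of-bag argument gives (2) for arbitrary choices of the weights.

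## Conclusion

Under Conditions 1 and 2, closed-form leave-one-out residuals at a single sample size $l>p$ characterize determinant-weighted ridge regression. Closed-form leave-one-out fits characterize generalized ridge regression and its limits. For symmetric solutions, the identity that makes LW-JPS fast also supplies the stability that makes it valid under the assumptions of Theorem 4.

The necessity statements require the formula for all feature vectors in $\mathbb R^p$. Further solutions may exist if it is required only on a subset, such as a sphere or the image of one feature map, and we have not classified those. We also do not know whether the trace assumption in Theorem 4 can be weakened from $o(k)$ to $o(l)$, and we have not compared the new algorithms with ridge regression on data.
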